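\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\sT}{\mathsf T}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tend}{\bar\tau}

\title{Why does guidance help?\\ Archetypes let local denoisers agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion guidance does not sample from the tilted distribution that motivated it. On well-separated classes it drifts towards ``archetypes'' of the target class, and with exact scores this drift is only a distortion. We prove that the same drift repairs models of limited capacity.

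We study spatially homogeneous mixtures of product distributions in arbitrary dimension. The scores minimize the training loss among functions with a receptive field of $b$ pixels. Without guidance, such a model produces mosaics whose regions come from different components. With guidance $w$, and barring a tie, distant regions select the same archetype without communicating. The output is then an exact sample from one component, up to a shift of order $\sqrt{w/b}$ in the initial noise.

For non-overlapping receptive fields, the squared Wasserstein error per pixel, measured to the nearest reweighting of the class, is of order $e^{-\Theta(w)}+w/b$. It falls from a constant to $\Theta(\ln b/b)$ at $w=\Theta(\ln b)$ and then rises again. Sampling exactly from the tilt of the same model leaves a constant error for all $w$ up to $e^{\Omega(b)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

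Conditional diffusion models are almost always run with \emph{guidance}~\cite{dhariwal,ho}. Given estimates $\hat s_t^{\,\cC}$ and $\hat s_t$ of the scores of a class $\cC$ and of the whole data distribution $p$, the sampler follows
\[
(1+w)\,\hat s_t^{\,\cC}-w\,\hat s_t
\]
for some $w>0$. The traditional justification is that this should produce the tilted density proportional to $p(x)\,p(\cC\mid x)^{1+w}$, which favors samples that clearly belong to the class.

Chidambaram, Gatmiry, Chen, Lee and Lu~\cite{source} showed that this justification is wrong. If the classes have disjoint supports, the tilt does not depend on $w$ at all. Guidance nevertheless moves the samples, and in one dimension they proved that it moves them to an \emph{archetype}: the edge of the class farthest from the other class. They also proved that large $w$ can turn a tiny score error into an invalid sample.

These results make the success of guidance harder to understand. With separated classes and exact scores, $w=0$ is already perfect. With inexact scores, guidance can amplify the error. Yet in practice quality first improves with $w$, and only later degrades. This suggests the following question.
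\begin{center}
\emph{Does guidance improve imperfect models precisely because it differs from tilting?}
\end{center}

\paragraph{A motivating example.} Consider images of fur, where the target class consists of striped coats and spotted coats, and the other class of plain coats. Suppose that the network denoises each pixel by looking at a window around it. Every region then chooses between stripes and spots according to its own noise. The result is a mosaic unlike any training image. Tilting the model does not help, because every region of the mosaic clearly belongs to the target class.

Guidance behaves differently. It pushes every region towards the archetype of the class, say stripes. This choice is determined by the data and not by the noise, so it is the same in every region. The regions agree although they cannot see one another. Two effects compete:
\begin{itemize}[leftmargin=*]
\item \textbf{Coordination}: the push must exceed the average of the noise over a window, so that it decides the global choice.
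\item \textbf{Saturation}: the push must stay below the noise in one pixel, so that it leaves the fine detail intact.
\end{itemize}

We prove that both requirements can be met. Our data are finite mixtures of product distributions on $N$ pixels, whose components we call \emph{styles}. We assume that every window sees about the same distances between the styles, and that there is no tie for the archetype (Assumptions~\ref{as:hom} and~\ref{as:tie}). The score error is not chosen by us or by an adversary. Both scores are the exact minimizers of the score matching loss for windows of $b$ pixels. We measure quality by $\Err$, the squared Wasserstein distance per pixel to the nearest mixture of the styles in the class. The true conditional distribution has $\Err=0$.

\begin{theorem}[The sweet spot, informal -- see Theorem~\ref{thm:err}]\label{thm:inf1}
Suppose that the windows partition the image into at least two tiles. For $0\le w\le cb$, the output law $Q_w$ of the guided probability flow ODE satisfies
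\[
c\Bigl(e^{-Cw}+\frac wb\Bigr)\;\le\;\Err(Q_w)\;\le\;C\Bigl(e^{-cw}+\frac wb\Bigr),
\]
where $c,C>0$ do not depend on $N$, $b$ or $w$. In this range the best guidance is $w=\Theta(\ln b)$, and it lowers the error from $\Theta(1)$ to $\Theta(\ln b/b)$.
\end{theorem}

\noindent Thus an unguided model has constant error even if each window covers half the image. A guided model reaches any fixed accuracy with windows of constant size. This gain disappears if guidance is corrected so that it samples from its intended target.

\begin{theorem}[Tilting does not help, informal -- see Theorem~\ref{thm:tilt}]\label{thm:inf2}
In the same setting, the tilted distribution determined by the same two learned scores has $\Err\ge c$ for every $w\le e^{cb}$.
\end{theorem}

\noindent The upper bound in Theorem~\ref{thm:inf1} comes from a pixelwise description of the output. It holds for overlapping windows as well, where the dynamics of all $N$ pixels are coupled.

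\begin{theorem}[What is sampled, informal -- see Theorems~\ref{thm:structure} and~\ref{thm:coherent}]\label{thm:inf3}
There are a style $*$ in the class and a bounded image $V$, both computed from an ODE whose dimension is the number of styles, with the following property. For any system of windows and $C\ln N\le w\le cb$, with probability $1-e^{-\Omega(w)}$ the guided sampler started from noise $Z$ returns what the exact sampler for style $*$ returns from a shifted noise. The shift is $\sqrt{w/b}\,(V_j\pm\epsilon)$ at every pixel $j$.
\end{theorem}

\noindent For the sliding windows of a convolutional network, $w=\Theta(\ln b)$ again gives error $\Theta(\ln b/b)$, however large the image is. The unguided error can again be a constant.

The price of guidance is that only one style survives. We show that this price is unavoidable: on large images, every accurate local sampler is concentrated on one style (Proposition~\ref{prop:local}). Guidance gives up the variety that the architecture cannot produce, and it keeps the variety within a style.

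\subsection{Related work}

The positive results on guidance that we know mostly concern class membership. Wu et al.~\cite{wu} show that guidance raises classification confidence for Gaussian mixtures. Li and Jiao~\cite{lijiao} prove an averaged statement of this kind for general data. Such criteria do not detect our mosaics, each region of which is already in the correct class. To our knowledge, the results above are the first to derive the improvement, the degradation and the optimal scale of guidance from loss-optimal scores of limited capacity, and to separate this improvement from tilting.

\paragraph{Comparison to Chidambaram et al.~\cite{source}.} We take from that work the notion of an archetype and the observation that guidance acts even when the classifier is uninformative within the class. The scale $\sqrt w$ of the displacement appears in their analysis of two Gaussians. Their theorems are one-dimensional, and their score error is constructed to show that guidance can do harm. Luo, Yao and Li~\cite{luo} give another way in which guidance worsens the effect of score error. Here the error is forced by the architecture, and guidance removes its effect.

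\paragraph{Comparison to work on local denoisers.} Kamb and Ganguli~\cite{kamb} derived the loss-optimal local denoiser and showed that it generates patch mosaics resembling the outputs of convolutional networks; see also~\cite{niedoba}. We use their model of limited capacity, without weight sharing. Hu et al.~\cite{hu} locate the failure of local denoising at a phase transition, which \cite{zhang,liu} relate to the time at which a sample commits to a class. Zhang et al.~\cite{zhang} describe guidance as a bias that breaks the symmetry between classes. Ambrogioni~\cite{ambrogioni} finds experimentally that pulses of guidance improve class alignment most near the time at which spatial domains form. We study the choice \emph{within} a class, about which the label says nothing, and we prove bounds on the final sample.

\paragraph{Other accounts of guidance.} Karras et al.~\cite{karras} attribute the gain in quality to the unconditional model being weaker than the conditional one. Pfrommer et al.~\cite{pfrommer} solve a model with such a mismatch, and Backour et al.~\cite{backour} interpret the errors of the two models statistically. Our two scores have the same architecture, and each is optimal for it. Jin et al.~\cite{jin} observe that early guidance favors a dominant mode. Pavasovic et al.~\cite{pavasovic} argue that in high dimension guidance is active only before the class is decided. Peng and Gao~\cite{peng} relate guidance, to first order, to a change of the initial noise. These ideas are close to our intuition. Our analysis makes them quantitative for a coupled system with inexact scores.

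\paragraph{Sampling from the tilt.} The gap between guidance and tilting is also discussed in~\cite{du,bradley}, and correctors that close it are proposed in~\cite{du,skreta}. Theorem~\ref{thm:inf2} shows that a perfect corrector can remove the whole benefit of guidance.

\section{Preliminaries and proof overview}

\subsection{Technical preliminaries}

\paragraph{Mixture models.} Fix a finite set $\cS$ of styles with probabilities $\pi_s>0$, a class $\cC\subsetneq\cS$ with $|\cC|\ge2$, and a number $\eta\in(0,1]$. For each style $s$ and pixel $j\in[N]$, let $\nu_{s,j}$ be an arbitrary distribution on $[-1,1]$, with mean $\mu_{s,j}$. A data point is
\[
X=Y+\eta G,\qquad S\sim\pi,\quad Y\mid S\sim\textstyle\bigotimes_j\nu_{S,j},\quad G\sim N(0,I).
\]
Let $p_s$ be the law of $X$ given $S=s$. Point masses $\nu_{s,j}$ give a mixture of Gaussians. In general a single $p_s$ can have exponentially many modes.

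\paragraph{Windows.} Each pixel $i$ has a window $B_i\ni i$ of $b$ pixels, and $j\in B_i$ if and only if $i\in B_j$. Put $\cN_0(i)=\{i\}$ and $\cN_{k+1}(i)=\bigcup_{j\in\cN_k(i)}B_j$. Let $n\le N$ be the number of distinct windows. Let $W(R)$ be the maximum over $i$ of the number of distinct windows $B_j$ with $j\in\cN_R(i)$. There are two main examples.
\begin{itemize}[leftmargin=*]
\item In a \emph{tiling}, the windows partition $[N]$. Then $n=N/b$, $W(R)=1$, and $\cN_R(i)=B_i$ for $R\ge1$.
\item For \emph{sliding windows}, the pixels form a $d$-dimensional discrete torus, and $B_i$ is a smaller cube centered at $i$. Then $n=N$ and $W(R)\le|\cN_R(i)|\le R^db$ for $R\ge1$.
\end{itemize}
We write $\ip xy_i=\frac1b\sum_{j\in B_i}x_jy_j$ and $\|x\|_i^2=\ip xx_i$. The Euclidean norm is $|\cdot|$, so that $\sum_i\|x\|_i^2=|x|^2$.

\begin{assumption}[Homogeneity]\label{as:hom}
There are affinely independent points $(\xi_s)_{s\in\cS}$ in a Euclidean space such that
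\[
\bigl|\,\|\mu_s-\mu_{s'}\|_i^2-|\xi_s-\xi_{s'}|^2\,\bigr|\le\delta\qquad\text{for all }i,s,s'.
\]
\end{assumption}

\noindent By Hoeffding's inequality, window distances concentrate in this way once $b\ge C\delta^{-2}\ln N$ if the vectors $(\mu_{s,j})_s$ are drawn i.i.d.\ over $j$. The same holds for \emph{arbitrary} means under a uniformly random tiling.

Assumption~\ref{as:hom} is in force throughout. Constants $c,C>0$ may change from line to line. They depend only on $\pi,\cC,\xi,\eta$, and on $d$ for sliding windows. We always take $\delta$ below a small constant and $b$ above a large constant.

For $\alpha\in\RR^{\cS}$ put $\mu[\alpha]=\sum_s\alpha_s\mu_s$ and $\xi[\alpha]=\sum_s\alpha_s\xi_s$. If $\alpha$ and $\beta$ both sum to zero, then $\ip{\xi[\alpha]}{\xi[\beta]}=-\frac12\sum_{s,s'}\alpha_s\beta_{s'}|\xi_s-\xi_{s'}|^2$, and likewise for $\mu$. Hence
\begin{equation}\label{eq:gram}
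\bigl|\ip{\mu[\alpha]}{\mu[\beta]}_i-\ip{\xi[\alpha]}{\xi[\beta]}\bigr|\le\tfrac\delta2|\alpha|_1|\beta|_1 .
\end{equation}

\paragraph{Local scores.} As in~\cite{source}, the noised data at time $t\le T$ is $x=\lambda_tX+\sqrt{1-\lambda_t^2}\,G'$, where $\lambda_t=e^{t-T}$ and $G'$ is fresh Gaussian noise. Put
\[
\varsigma_t^2=1-\lambda_t^2+\eta^2\lambda_t^2,\qquad u=x/\varsigma_t,\qquad \tau=\lambda_t/\varsigma_t .
\]
Then $u$ is $\tau Y$ plus standard Gaussian noise, and $\tau$ increases to $\tend=1/\eta$. The exact score is $(\lambda_t\E[Y\mid u]-x)/\varsigma_t^2$. Among functions whose $i$th coordinate depends only on $x_{B_i}$, the $L^2$ score error is minimized by conditional expectation. The minimizer is therefore
\[
\hat s_{t,i}=(\lambda_t\hat m_i-x_i)/\varsigma_t^2,\qquad \hat m_i=\E[Y_i\mid u_{B_i}].
\]
The conditional score $\hat s_t^{\,\cC}$ has the same form with $\hat m_i^{\cC}=\E[Y_i\mid u_{B_i},S\in\cC]$.

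To make these explicit, define
\[
L_{s,j}(\tau,u)=\ln\int e^{\tau uy-\tau^2y^2/2}\,\nu_{s,j}(dy),\qquad \ell_{i,s}=\sum_{j\in B_i}L_{s,j}(\tau,u_j).
\]
Let $m_{s,j}(\tau,u)$ be the mean of $\nu_{s,j}$ after reweighting by this integrand. For $\ell\in\RR^{\cS}$, let $P(\ell)$ be the probability vector proportional to $(\pi_se^{\ell_s})_s$, and let $P^{\cC}(\ell)$ be its conditioning on $\cC$. Then $\hat m_i=\sum_sP_s(\ell_i)m_{s,i}$, and similarly for $\hat m_i^{\cC}$. Put $f=P^{\cC}-P$. This function is Lipschitz and is unchanged by adding a constant to all entries of $\ell$. Its entries sum to zero, and $|f|_1=2\sum_{s\notin\cC}P_s$.

\paragraph{Guidance.} The guided probability flow ODE is $x'=x+(1+w)\hat s_t^{\,\cC}-w\hat s_t$. Since $(\varsigma_t^2)'=2(\varsigma_t^2-1)$ and $\tau'=\lambda_t/\varsigma_t^3$, it becomes
\begin{equation}\label{eq:ode}
\frac{du_i}{d\tau}=(1+w)\hat m_i^{\cC}-w\hat m_i=\sum_s\bigl(P_s^{\cC}(\ell_i)+wf_s(\ell_i)\bigr)\,m_{s,i}(\tau,u_i).
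\end{equation}
Following the Gaussian analysis in~\cite{source}, we take an infinite horizon. Thus we start at $\tau=0$ from $u(0)=Z\sim N(0,I)$. The drift is bounded and Lipschitz, so the solution exists and is unique. The output is $\hat X=\eta\,u(\tend)$, and $Q_w$ denotes its law.

\paragraph{Sample quality.} For a distribution $Q$ on $\RR^N$, let
\[
\Err(Q)=\min_{\pi'}\frac1N\,W_2^2\Bigl(Q,\ \sum_{s\in\cC}\pi'_sp_s\Bigr),
\]
where $\pi'$ ranges over probability vectors on $\cC$. This measure penalizes mosaics, distorted detail and loss of variety within a style. It does not penalize a change in the frequencies of the styles.

We also judge single samples. Put $D_0=\frac12\min_{s\ne s'}|\xi_s-\xi_{s'}|^2$, and define the seminorm $\Psi_i(y)=\max_{s,s'}\ip y{\mu_s-\mu_{s'}}_i$. For $s\ne s'$ and $\alpha$ summing to zero,
\begin{equation}\label{eq:psi}
\Psi_i(y)\le2\|y\|_i,\qquad \Psi_i(\mu_s-\mu_{s'})\ge\|\mu_s-\mu_{s'}\|_i^2\ge D_0,\qquad |\ip y{\mu[\alpha]}_i|\le|\alpha|_1\Psi_i(y).
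\end{equation}
The window $B_i$ of an image $x$ \emph{shows} style $s$ if $\Psi_i(x-\mu_s)\le D_0/4$. A window shows at most one style. By Lemma~\ref{lem:typical} below, every window of a sample from $p_s$ shows $s$, except with probability $Cne^{-cb}$.

\paragraph{Standard facts.} We use three. First, the probability flow ODE with exact scores has the same marginals as the noising process~\cite{song}. Second, if $\phi$ is $A$-Lipschitz and $Z\sim N(0,I)$, then $\PP(\phi(Z)\ge\E\phi(Z)+x)\le e^{-x^2/2A^2}$. Third, if a law $Q$ on $\RR$ is sub-Gaussian with variance proxy $\sigma^2$ and the mean of $Q'$ differs from that of $Q$ by $x$, then $\mathrm{KL}(Q'\|Q)\ge x^2/2\sigma^2$. For the last two, see~\cite{blm}.

\subsection{Intuition for the dynamics}

There are three time scales. The detail in a single pixel is decided at $\tau\asymp1$. An unguided window commits to a style at $\tau\asymp b^{-1/2}$, on the basis of noise averages of size $b^{-1/2}$. Guidance acts earlier still. It moves the pixels at speed of order $w$ until the window is clearly in the class. This happens at $\tau\asymp(wb)^{-1/2}$, and guidance then switches itself off. The total displacement of a pixel is of order
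\[
\kappa=\sqrt{w/b}.
\]
If $1\ll w\ll b$, then $b^{-1/2}\ll\kappa\ll1$. The displacement dominates the noise in every window average and is negligible in every pixel. In this \emph{first phase} all windows follow one deterministic trajectory, which gives one style a lead. In the \emph{second phase} each window generates that style, and doing so increases the lead.

The main difficulty is that overlapping windows interact. The natural Lipschitz bound for \eqref{eq:ode} is of order $wb$, so Gr\"onwall's inequality is useless on $[0,\tend]$. Moreover, a large image contains windows with atypical noise, which may choose another style and then convert their neighbors. We show that the lead grows linearly in $\tau$, so that each conversion takes longer than the one before. As a result, damage travels at most $O(w\ln b)$ windows. The same estimate shows that a wrong style, once planted, survives. This gives our lower bounds.

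\section{Guidance selects the same archetype everywhere}

The first phase is governed by the following ODE in $\RR^{\cS}$, which does not involve $N$, $b$ or $w$:
\begin{equation}\label{eq:arch}
\alpha(0)=0,\qquad \alpha'(t)=f\Bigl(\bigl(t\ip{\xi[\alpha(t)]}{\xi_s}\bigr)_{s\in\cS}\Bigr).
\end{equation}
Its solution sums to zero and satisfies $|\alpha(t)|_1\le2t$. Lemma~\ref{lem:arch} shows that it has a limit $\alpha_\infty$. Put $v=\xi[\alpha_\infty]$ and $V=\mu[\alpha_\infty]$.

\begin{assumption}[No tie]\label{as:tie}
The function $s\mapsto\ip v{\xi_s}$ has a unique maximizer on $\cC$. We denote it by $*$ and call it the archetype.
\end{assumption}

\noindent Some such condition is needed, since guidance cannot prefer one of two styles that are exchanged by a symmetry of the data. Appendix~\ref{app:ties} shows that the condition is stable and that ties are not.

Let $\sT_{s,j}$ be the increasing map that sends $N(0,1)$ to the $j$th marginal of $p_s$. Then $\sT_s(Z)=(\sT_{s,j}(Z_j))_j$ is an exact sample from $p_s$.

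\begin{theorem}[Pixelwise description of the output]\label{thm:structure}
Suppose Assumption~\ref{as:tie} holds, and let $\epsilon>0$. There are $c,C$, depending also on $\epsilon$, such that the following holds if $\delta\le c$ and $C\le w\le cb$. Call a pixel $i$ \emph{good} if $\Psi_i(\sT_*(Z)-\mu_*)\le\epsilon\kappa$ and
\[
\hat X_j=\sT_{*,j}(Z_j+z_j)\quad\text{with}\quad|z_j-\kappa V_j|\le\epsilon\kappa\qquad\text{for all }j\in B_i .
\]
Each pixel is good with probability at least $1-W(\lceil Cw\ln b\rceil)\,e^{-cw}$. All pixels are good with probability at least $1-ne^{-cw}$.
\end{theorem}

\noindent The proof is at the end of the section.

\subsection{The archetype}

\begin{lemma}[Guidance switches off]\label{lem:arch}
The limit $\alpha_\infty=\lim_{t\to\infty}\alpha(t)$ exists, and
\[
\max_{s\in\cC}\ip v{\xi_s}>\max_{s\notin\cC}\ip v{\xi_s}.
\]
In particular $v\neq0$.
\end{lemma}

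\begin{proof}
Let $\Lambda(\theta)=\ln\sum_{s\in\cC}\pi_se^{\ip\theta{\xi_s}}-\ln\sum_{s\notin\cC}\pi_se^{\ip\theta{\xi_s}}$. Put $U=\xi[\alpha]$ and $q=1/(1+e^{\Lambda(tU)})$. Equation~\eqref{eq:arch} gives
\begin{equation}\label{eq:U}
U'=q\,\nabla\Lambda(tU),\qquad|\alpha'|_1=2q .
\end{equation}
The gradient $\nabla\Lambda$ is a difference of points in two disjoint polytopes, so $|\nabla\Lambda|\ge c$. Also $|\ip\theta{\nabla\Lambda(\theta)}-\Lambda(\theta)|\le C$, because this is a difference of two sums $\sum_sP_s\ln(P_s/\pi_s)$ with $P$ a probability vector. Hence $\varphi(t)=\Lambda(tU(t))/t$ satisfies
\[
\varphi'=q|\nabla\Lambda|^2+\frac{\ip{tU}{\nabla\Lambda}-\Lambda}{t^2}\ \ge\ cq-\frac C{t^2}.
\]
If $\int_0^\infty q=\infty$, then $\varphi\to\infty$, and $q\le e^{-t\varphi}$ is integrable. This is a contradiction. So $q$ is integrable and $\alpha$ converges.

It follows that $\varphi$ tends to the difference of the two maxima in the statement. If this difference were at most zero, integrating the last display from $t$ to $\infty$ would give $\varphi(t)\le C/t$. Then $q$ would be bounded below, which again contradicts its integrability.
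\end{proof}

\noindent For example, let $\cS=\{1,2,3\}$, $\cC=\{1,2\}$ and $\pi_1=\pi_2$. By \eqref{eq:U}, the lead $\chi=\ip U{\xi_1-\xi_2}$ satisfies
\[
\chi'=\frac q2\Bigl(|\xi_1-\xi_3|^2-|\xi_2-\xi_3|^2+|\xi_1-\xi_2|^2\tanh\frac{t\chi}2\Bigr),\qquad\chi(0)=0 .
\]
Here Assumption~\ref{as:tie} holds exactly when $|\xi_1-\xi_3|\ne|\xi_2-\xi_3|$. The archetype is the style farther from the other class, as in~\cite{source}.

\subsection{Reformulating the ODE}

We compare \eqref{eq:ode} with the exact flow of a single style. Since $\nu_{s,j}$ is supported on $[-1,1]$, differentiation under the integral gives
\begin{equation}\label{eq:m}
\partial_uL_{s,j}=\tau m_{s,j},\quad|m_{s,j}|\le1,\quad0\le\partial_um_{s,j}\le\tau,\quad|m_{s,j}(\tau,u)-\mu_{s,j}|\le\tau|u|+\tau^2 .
\end{equation}
Let $\Phi_{s,j}(\tau,y)$ solve $\partial_\tau\Phi=m_{s,j}(\tau,\Phi)$ with $\Phi(0,y)=y$. Then
\begin{equation}\label{eq:Phi}
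|\Phi_{s,j}(\tau,y)-y|\le\tau,\qquad1\le\partial_y\Phi_{s,j}\le e^{\tau^2/2}.
\end{equation}
This is an exact probability flow, so $\Phi_{s,j}(\tau,Z_j)$ has the law of $\tau Y_j+G_j$ given $S=s$. In particular $\sT_{s,j}=\eta\,\Phi_{s,j}(\tend,\cdot)$ and $\eta\le\sT_{s,j}'\le C$.

Fix a reference style $a\in\cC$ and a base vector $\zeta\in\RR^N$. Define the \emph{offset} $z(\tau)$ of a solution of \eqref{eq:ode} by
\[
u_j(\tau)=\Phi_{a,j}\bigl(\tau,\zeta_j+z_j(\tau)\bigr).
\]
Thus $z(0)=Z-\zeta$ and $\hat X=\sT_a(\zeta+z(\tend))$. Differentiating gives
\begin{equation}\label{eq:offset}
z_j'=\frac1{\partial_y\Phi_{a,j}}\Bigl(\sum_sP_s^{\cC}(\ell_j)\,m_{s,j}-m_{a,j}+w\sum_sf_s(\ell_j)\,m_{s,j}\Bigr).
\end{equation}
The bracket has absolute value at most $2(1+w)(1-P_a(\ell_j))$. Writing $\Delta_{j,s}=\ell_{j,a}-\ell_{j,s}$ for the lead of $a$ over $s$, we obtain
\begin{equation}\label{eq:speed}
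|z_j'|\le2(1+w)\min\Bigl\{1,\ C\max_{s\ne a}e^{-\Delta_{j,s}}\Bigr\}.
\end{equation}

To compute the lead, put $g_{s,j}(\tau,y)=\tau^{-1}(L_{a,j}-L_{s,j})(\tau,\Phi_{a,j}(\tau,y))$. Then $\Delta_{i,s}=\tau\sum_{j\in B_i}g_{s,j}(\tau,\zeta_j+z_j)$. For $\rho\in(0,1]$, call $\zeta$ \emph{$\rho$-typical on $B_i$} if
\begin{enumerate}[label=(\roman*)]
\item $\|\zeta\|_i\le2$;
\item $\Psi_i(\sT_a(\zeta)-\mu_a)\le\rho$;
\item $\bigl|\frac1b\sum_{j\in B_i}\bigl(g_{s,j}(\tau,\zeta_j)-\E g_{s,j}(\tau,Z_j)\bigr)\bigr|\le\rho$ for all $s$ and all $\tau\in(0,\tend]$.
\end{enumerate}
This property depends only on $\zeta_{B_i}$ and on the reference style.

\begin{lemma}[Gaussian noise is typical]\label{lem:typical}
The vector $Z$ is $\rho$-typical on $B_i$ with probability at least $1-Ce^{-cb\rho^2}$. Moreover, $\E\,\Psi_i(\sT_a(Z)-\mu_a)^2\le C/b$.
\end{lemma}

\begin{proof}
The function $\|Z\|_i$ is $b^{-1/2}$-Lipschitz and has mean at most $1$. So (i) fails with probability at most $e^{-b/2}$.

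The quantity in (ii) is a maximum of $|\cS|^2$ averages of independent centered variables of bounded variance. This gives the second moment bound. The quantity is also $Cb^{-1/2}$-Lipschitz in $Z$, so Gaussian concentration applies.

For (iii), note that $\partial_yg_{s,j}=(m_{a,j}-m_{s,j})\,\partial_y\Phi_{a,j}$. By \eqref{eq:m} and \eqref{eq:Phi},
\begin{equation}\label{eq:g}
|\partial_yg_{s,j}|\le C,\qquad|\partial_yg_{s,j}(\tau,y)-(\mu_{a,j}-\mu_{s,j})|\le C\tau(1+|y|).
\end{equation}
Next, $\tau^{-1}L_{s,j}(\tau,u)=\int_0^1\E_r[uY-\tau Y^2/2]\,dr$, where $\E_r$ reweights $\nu_{s,j}$ by $e^{r(\tau uY-\tau^2Y^2/2)}$. The $\tau$-derivative of the integrand is
\[
-\tfrac12\E_rY^2+r\,\mathrm{Cov}_r\bigl(uY-\tau Y^2/2,\ uY-\tau Y^2\bigr).
\]
Hence $g_{s,j}$ extends to $\tau=0$ with value $y(\mu_{a,j}-\mu_{s,j})$, and $|\partial_\tau g_{s,j}|\le C(1+y^2)$.

Let $\Xi(\tau)$ be the centered average in (iii), with $\zeta=Z$. By independence,
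\[
\E\sup_\tau|\Xi(\tau)|\le\E|\Xi(0)|+\int_0^{\tend}\E|\Xi'(\tau)|\,d\tau\le Cb^{-1/2}.
\]
The supremum is $Cb^{-1/2}$-Lipschitz in $Z$ by \eqref{eq:g}. Gaussian concentration and a union bound over $s$ finish the proof.
\end{proof}

\begin{lemma}[Formula for the lead]\label{lem:lead}
There are constants $c_0,C_0$ with the following property. Suppose that $\zeta$ is $\rho$-typical on $B_i$ and that $\max_{j\in B_i}|z_j(\tau)|\le\bar z\le1$. Then for every $s\ne a$,
\[
\Delta_{i,s}=b\tau\bigl(\ip{z(\tau)}{\mu_a-\mu_s}_i+K+E\bigr),\qquad\text{where}\quad c_0\tau\le K\le2\tau,\quad|E|\le\rho+C_0\tau\bar z .
\]
\end{lemma}

\begin{proof}
Let $K=\frac1b\sum_{j\in B_i}\E g_{s,j}(\tau,Z_j)$. By \eqref{eq:g},
\[
\bigl|g_{s,j}(\tau,\zeta_j+z_j)-g_{s,j}(\tau,\zeta_j)-z_j(\mu_{a,j}-\mu_{s,j})\bigr|\le C\tau\bar z\,(2+|\zeta_j|).
\]
Averaging over $B_i$ and using (i) and (iii) gives the bound on $E$.

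The law of $\tau Y_j+G_j$ given $S=s$ has density $e^{L_{s,j}}$ with respect to $N(0,1)$. Therefore $\tau\,\E g_{s,j}(\tau,Z_j)$ is the KL divergence between these laws for $a$ and for $s$. By convexity it is at most $2\tau^2$. The second law is sub-Gaussian with variance proxy $1+\tau^2$, so the divergence is at least $\tau^2(\mu_{a,j}-\mu_{s,j})^2/(2+2\tend^2)$. Averaging and using \eqref{eq:psi} gives the bounds on $K$.
\end{proof}

\subsection{Analyzing the guided ODE}

We first show that at early times every pixel follows \eqref{eq:arch}, provided that the noise near it is typical.

\begin{lemma}[First phase]\label{lem:first}
For all $t_0,\epsilon>0$ there are $\epsilon'>0$ and an integer $R_0$ with the following property. Take $\zeta=Z$, and suppose that $\delta,\ 1/w,\ \kappa\le\epsilon'$. If $Z$ is $\epsilon'\kappa$-typical on $B_j$ for all $j\in\cN_{R_0}(i)$, then
\[
\bigl|z_i(t_0/\sqrt{wb})-\kappa\,\mu[\alpha(t_0)]_i\bigr|\le\epsilon\kappa .
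\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $t_0$. For $t\le t_0$ put $\tau=t/\sqrt{wb}$ and $y_j(t)=z_j(\tau)/\kappa$. Then
\[
y_j'(t)=z_j'(\tau)/w,\qquad b\tau\kappa=t,\qquad b\tau^2=t^2/w .
\]
By \eqref{eq:speed}, $|y_j'|\le4$ at every pixel. For small $\epsilon'$ we therefore have $\tau<\tend$ and $|z_j|\le4t_0\kappa\le1$. Let
\[
e_k(t)=\max_{j\in\cN_k(i)}\bigl|y_j(t)-\mu[\alpha(t)]_j\bigr|\le6t_0 .
\]

Fix $k\le R_0$ and $j\in\cN_k(i)$. Condition (i) gives $|Z_j|\le2\sqrt b$, so $\tau|u_j|+\tau^2\le Cw^{-1/2}$. By \eqref{eq:m}, \eqref{eq:Phi} and \eqref{eq:offset},
\[
y_j'=\mu[f(\ell_j)]_j+O(w^{-1/2}).
\]
By Lemma~\ref{lem:lead} and then \eqref{eq:gram},
\[
\Delta_{j,s}=t\ip y{\mu_a-\mu_s}_j+O(\epsilon')=t\ip{\xi[\alpha(t)]}{\xi_a-\xi_s}+O(e_{k+1}+\epsilon').
\]
Since $f$ is Lipschitz and ignores additive constants, $|f(\ell_j)-\alpha'(t)|_1\le C(e_{k+1}+\epsilon')$. We conclude that
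\[
e_k(t)\le C\int_0^t\bigl(e_{k+1}+\sqrt{\epsilon'}\bigr).
\]
Iterating this inequality, as in a Lieb--Robinson bound~\cite{lr}, gives
\[
e_0(t_0)\le\sqrt{\epsilon'}\,e^{Ct_0}+6t_0\,\frac{(Ct_0)^{R_0}}{R_0!}.
\]
This is at most $\epsilon$ for large $R_0$ and small $\epsilon'$.
\end{proof}

\noindent Next we show that a style which leads throughout a neighborhood keeps its lead at the center. Nothing is assumed about the rest of the image.

\begin{lemma}[Second phase]\label{lem:second}
There are constants $c_1,C_1$ with the following property. Let $w\ge0$, $h\in(0,c_1]$ and $\tau_0\in[0,\tend)$, and let $R\ge C_1(1+w)\ln(2/h)$ be an integer. Suppose that
\[
\omega:=\frac{C_1(1+w)}{bh}\,e^{-bh\tau_0/2}\le\frac h{16}.
\]
Suppose also that for every $j\in\cN_R(i)$, the vector $\zeta$ is $(h/4)$-typical on $B_j$, and
\[
\max_{l\in B_j}|z_l(\tau_0)|\le c_1,\qquad\ip{z(\tau_0)}{\mu_a-\mu_s}_j\ge h\quad\text{for all }s\ne a .
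\]
Then $|z_j(\tend)-z_j(\tau_0)|\le\omega$ for all $j\in B_i$.
\end{lemma}

\begin{proof}
Take $c_1=\min\{1/3,\ c_0/(6C_0)\}$ and $c_2=\min\{c_1/\tend,\ c_0/4\}$. Let $\theta(\tau)=h/8+c_2\tau\le2c_1$. Call a pixel $l$ \emph{calm} at time $\tau$ if $|z_l(\tau)-z_l(\tau_0)|\le\theta(\tau)$.

Let $j\in\cN_R(i)$, and suppose that all pixels of $B_j$ are calm at time $\tau$. Lemma~\ref{lem:lead} with $\bar z=3c_1$ gives, for $s\neq a$,
\[
\Delta_{j,s}\ge b\tau\Bigl(h-2\theta(\tau)+c_0\tau-\frac h4-3C_0c_1\tau\Bigr)\ge\frac{b\tau h}2 .
\]
Integrating \eqref{eq:speed}, we find for large $C_1$ that
\begin{equation}\label{eq:calm}
\text{if all of $B_j$ is calm on $[\tau_0,\tau]$, then }|z_j(\tau)-z_j(\tau_0)|\le\omega .
\end{equation}

Let $\sigma_k$ be the largest $\sigma\le\tend$ such that all of $\cN_k(i)$ is calm on $[\tau_0,\sigma]$. Then $\sigma_{k+1}\le\sigma_k$. Suppose that $k\le R$ and $\sigma_k<\tend$. Some $j\in\cN_k(i)$ has then moved by exactly $\theta(\sigma_k)$ at time $\sigma_k$. By \eqref{eq:calm}, at time $\sigma_{k+1}$ it had moved by at most $h/16\le\theta(\sigma_k)/2$. Its speed is at most $2(1+w)$, so
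\[
\sigma_k-\sigma_{k+1}\ge\frac{\theta(\sigma_{k+1})}{4(1+w)},\qquad\text{and hence}\qquad\theta(\sigma_k)\ge\Bigl(1+\frac{c_2}{4(1+w)}\Bigr)\theta(\sigma_{k+1}).
\]
If $\sigma_2<\tend$, this applies for $k=2,\dots,R$ and yields
\[
1\ge\theta(\sigma_2)\ge\Bigl(1+\frac{c_2}{4(1+w)}\Bigr)^{R-1}\frac h8 .
\]
This is false when $C_1$ is large. So $\sigma_2=\tend$, and \eqref{eq:calm} applies to every $j\in B_i$ with $\tau=\tend$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $a=*$ and $\zeta=Z$. By Lemma~\ref{lem:arch} and Assumption~\ref{as:tie},
\[
2\gamma:=\min_{s\ne*}\ip v{\xi_*-\xi_s}>0 .
\]
We may assume $\epsilon\le\gamma/16$. Choose $t_0$ so that $|\alpha(t_0)-\alpha_\infty|_1\le\epsilon/3$ and $2C_1\gamma^{-1}e^{-\gamma t_0/2}\le\epsilon/3$. Let $\epsilon'\le\epsilon$ and $R_0$ be given by Lemma~\ref{lem:first} for $t_0$ and $\epsilon/3$. Put
\[
\tau_0=t_0/\sqrt{wb},\qquad h=\gamma\kappa,\qquad R_1=\lceil C_1(1+w)\ln(2/h)\rceil,\qquad R=R_0+R_1+1\le Cw\ln b .
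\]

Suppose that $Z$ is $\epsilon'\kappa$-typical on $B_j$ for all $j\in\cN_R(i)$. We claim that $i$ is good. Lemma~\ref{lem:first} gives $|z_l(\tau_0)-\kappa V_l|\le2\epsilon\kappa/3$ for all $l\in\cN_{R_1+1}(i)$. In particular $|z_l(\tau_0)|\le C\kappa\le c_1$. By \eqref{eq:gram}, for $j\in\cN_{R_1}(i)$ and $s\ne*$,
\[
\ip{z(\tau_0)}{\mu_*-\mu_s}_j\ge\kappa(2\gamma-C\delta-2\epsilon)\ge h .
\]
Moreover $bh\tau_0=\gamma t_0$ and $(1+w)/(bh)\le2\kappa/\gamma$. Hence $\omega\le\epsilon\kappa/3\le h/16$. Since $\epsilon'\kappa\le h/4$, Lemma~\ref{lem:second} applies and gives $|z_j(\tend)-\kappa V_j|\le\epsilon\kappa$ on $B_i$. Together with condition (ii), this proves the claim.

By Lemma~\ref{lem:typical}, a window fails to be typical with probability at most $Ce^{-c\epsilon'^2w}$. A union bound over the distinct windows $B_j$ with $j\in\cN_R(i)$, or over all $n$ windows, completes the proof.
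\end{proof}

\section{The sweet spot}

We now turn the description of the output into bounds on its quality, and prove that too little guidance fails.

\begin{theorem}[Error as a function of guidance]\label{thm:err}
Suppose Assumption~\ref{as:tie} holds, and let $0\le w\le cb$.
\begin{enumerate}[label=(\alph*)]
\item For a tiling with $n\ge2$, we have $c(e^{-Cw}+w/b)\le\Err(Q_w)\le C(e^{-cw}+w/b)$.
\item For sliding windows and $w\ge C\ln b$, we have $cw/b\le\Err(Q_w)\le Cw/b$. The same holds for arbitrary windows if $w\ge C\ln N$.
\item Suppose that $\cC=\{1,2\}$, that $\pi_1=\pi_2$, and that each $\nu_{2,j}$ is the reflection of $\nu_{1,j}$ about $0$. For sliding windows and $N\ge Cb^{d+1}$, we have $\Err(Q_0)\ge c$.
\end{enumerate}
\end{theorem}

\noindent An image with no defective window at all requires more guidance. For tilings the threshold is $w=\Theta(\ln n)$.

\begin{theorem}[Coherence of the whole sample]\label{thm:coherent}
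Suppose Assumption~\ref{as:tie} holds, $n\ge2$ and $0\le w\le cb$.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary windows and $w\ge C\ln n$, every window of $\hat X$ shows the archetype with probability at least $1-e^{-cw}$.
\item Consider a tiling with $1+w\le c\ln n$, or sliding windows with $(1+w)\ln b\le c(\ln n)^{1/(d+1)}$. With probability at least $1-Ce^{-\sqrt n}$, every style in $\cC$ is shown by some window of $\hat X$.
\end{enumerate}
\end{theorem}

\subsection{Weak guidance leaves mosaics}

\begin{lemma}[Planting a style]\label{lem:plant}
Let $a\in\cC$ and $w\ge0$. Put $R=\lceil C_1(1+w)\ln b\rceil$ and $M=1+w+\ln W(R)$, and suppose that $M\le cb$. For each $i$ there is an event, determined by $Z$ on $\cN_{R+1}(i)$, on which the window $B_i$ of $\hat X$ shows $a$. Its probability is at least $\exp(-CM|\cN_{R+1}(i)|/b)$.
\end{lemma}

\begin{proof}
By affine independence, there is $\beta$ summing to zero with $\ip{\xi[\beta]}{\xi_a-\xi_s}=2$ for all $s\ne a$. Let $h=\sqrt{C_2M/b}$ for a large constant $C_2$. Let $y$ equal $h\mu[\beta]$ on $\cN_{R+1}(i)$ and zero elsewhere. Let $\mathcal A$ be the set of vectors that are $(h/4)$-typical on $B_j$ for all $j\in\cN_R(i)$. Our event is $\{Z-y\in\mathcal A\}$.

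On this event apply Lemma~\ref{lem:second} with $\zeta=Z-y$ and $\tau_0=0$, so that $z(0)=y$. Its hypotheses hold: \eqref{eq:gram} gives the lead $h$, the entries of $y$ are $O(h)$ with $h$ small, $\ln(2/h)\le\ln b$, and $\omega\le h/16$ if $C_2\ge16C_1$. We obtain $|z_j(\tend)|\le Ch$ on $B_i$. By condition (ii) and the Lipschitz bound on $\sT_a$, it follows that $\Psi_i(\hat X-\mu_a)\le Ch\le D_0/4$.

By Lemma~\ref{lem:typical}, $\PP(Z\in\mathcal A)\ge1-CW(R)e^{-cC_2M}\ge\frac12$. Changing the mean of the Gaussian and applying Cauchy--Schwarz gives $\PP(Z\in\mathcal A)^2\le e^{|y|^2}\,\PP(Z-y\in\mathcal A)$. Finally, $|y|^2\le CM|\cN_{R+1}(i)|/b$.
\end{proof}

\noindent To pass from windows to Wasserstein distance we use the test function
\[
F(x)=\min_{s\in\cC}\Bigl(\frac1N\sum_i\Psi_i(x-\mu_s)^2\Bigr)^{1/2}.
\]

\begin{lemma}[Lower bounds on the error]\label{lem:test}
Every $Q$ satisfies $\Err(Q)\ge\frac18\E_QF^2-C/b$. Suppose further that the windows form a tiling with $n\ge2$, that the tiles are independent under $Q$, and that each tile shows each style of $\cC$ with probability at least $r$. Then $\Err(Q)\ge cr^2-C/b$.
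\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $F$ is $2N^{-1/2}$-Lipschitz. Hence $F(x)^2\le2F(x')^2+8|x-x'|^2/N$. By Lemma~\ref{lem:typical}, $\E F^2\le C/b$ under every mixture of the $p_s$ with $s\in\cC$. Taking expectations under an optimal coupling proves the first claim.

For the second, form $\lfloor n/2\rfloor$ disjoint pairs of tiles. The two tiles in a pair show different styles with probability at least $r^2$. When they do, for every $s$ one of them has $\Psi_i(x-\mu_s)\ge3D_0/4$. So $\E_QF^2\ge cr^2$.
\end{proof}

\subsection{Local samplers cannot mix styles}

The next result applies to any local drift, whether or not it comes from guidance.

\begin{proposition}\label{prop:local}
Let $Q$ be the law of $\eta\,u(\tend)$, where $u(0)=Z$ and $u_i'=H_i(\tau,u_{B_i})$. Suppose that $|H_i|\le A$ and that $H_i$ is $A'$-Lipschitz in the sup norm, with $A,A'\ge1$. For an integer $R\ge CA'$, put
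\[
\varepsilon_R=A^2\Bigl(\frac{\max_i|\cN_{2R}(i)|}N+4^{-R}\Bigr).
\]
Then $\mathrm{Var}_Q(\ip x\phi/N)\le C\varepsilon_R$ for all $\phi\in[-2,2]^N$. Consequently, every probability vector $\pi'$ on $\cC$ satisfies
\[
1-\max_s\pi'_s\le C\Bigl(\frac1NW_2^2\Bigl(Q,\sum_s\pi'_sp_s\Bigr)+\varepsilon_R\Bigr).
\]
\end{proposition}

\noindent For tilings and sliding windows with $b,A,A'$ fixed, $\varepsilon_R$ can be made arbitrarily small as $N\to\infty$. So no such sampler approximates the true conditional distribution, and the accurate ones are concentrated on a single style.

\begin{proof}
Fix $i$. Let $\tilde u$ be the solution whose initial value is $Z$ on $\cN_R(i)$ and zero elsewhere, and put $e_k=\max_{j\in\cN_k(i)}|u_j-\tilde u_j|$. Then $e_R\le2A\tend$, and $e_k(\tau)\le A'\int_0^\tau e_{k+1}$ for $k<R$. Hence
\[
e_0(\tend)\le2A\tend\,(A'\tend)^R/R!\le CA\,2^{-R}.
\]
So each output pixel is within $CA2^{-R}$ of a function of $Z_{\cN_R(i)}$ with variance at most $CA^2$. The functions for $i$ and $j$ are independent unless $j\in\cN_{2R}(i)$. The variance bound follows.

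Let $s$ be a heaviest style under $\pi'$, and take $\phi=\mu_s-\mu_{s'}$ with $s'\ne s$. Under the mixture, $\ip x\phi/N$ has variance at least $\pi'_s\pi'_{s'}D_0^2\ge c\pi'_{s'}$. Its standard deviations under $Q$ and under the mixture differ by at most $2W_2/\sqrt N$. Square and sum over $s'$.
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
Apply Theorem~\ref{thm:structure} with a small constant $\epsilon$. Let $w_0\ge1$ be its lower limit on $w$. For $w\ge w_0$, let $r_w=W(\lceil Cw\ln b\rceil)e^{-cw}$ be its bound on the probability that a pixel is not good.

\emph{Upper bounds.} Couple $\hat X$ with $X^*=\sT_*(Z)\sim p_*$. At a good pixel, $|\hat X_i-X_i^*|\le C\kappa$. At every pixel, $|\hat X_i-X^*_i|\le2+2w$, because the two drifts are bounded by $1+2w$ and by $1$. So $\Err(Q_w)\le C$ for $w\le w_0$, and
\[
\Err(Q_w)\le C\,\frac wb+C(1+w)^2r_w\qquad\text{for }w\ge w_0 .
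\]
For tilings $r_w=e^{-cw}$, which gives the upper bound in (a). For sliding windows $r_w\le(Cw\ln b)^d\,b\,e^{-cw}$, and in general $r_w\le Ne^{-cw}$. Under the hypotheses of (b) we thus have $(1+w)^2r_w\le1/b$, which gives the upper bound there.

\emph{Saturation.} Let $i$ be good. Since $\eta\le\sT_{*,j}'\le C$, and $\|V\|_i^2\ge|v|^2/2$ by \eqref{eq:gram},
\[
\ip{\hat X-X^*}V_i\ge\eta\kappa\|V\|_i^2-C\epsilon\kappa\ge c\kappa
\]
for small $\epsilon$. Here $c$ and $C$ do not depend on $\epsilon$. Using \eqref{eq:psi} and $\Psi_i(X^*-\mu_*)\le\epsilon\kappa$, we get
\begin{equation}\label{eq:sat}
c\kappa\le\Psi_i(\hat X-\mu_*)\le C\kappa .
\end{equation}
For $s\ne*$ we also have $\Psi_i(\hat X-\mu_s)\ge D_0-C\kappa\ge c\kappa$. Thus $\E F(\hat X)^2\ge c(1-r_w)w/b$. By Lemma~\ref{lem:test}, $\Err(Q_w)\ge cw/b$ whenever $r_w\le\frac12$ and $w$ is at least a large constant $w_1$. This completes (b).

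\emph{Mosaics.} For a tiling, \eqref{eq:ode} decouples, so the tiles are independent. Lemmas~\ref{lem:plant} and~\ref{lem:test} give
\[
\Err(Q_w)\ge ce^{-Cw}-C/b .
\]
For $w\le w_1$ the right side is at least a positive constant, since $b$ is large. For $w\ge w_1$ we have $\Err(Q_w)\ge cw/b\ge c/b$, so the term $C/b$ can be absorbed. This completes (a).

\emph{The unguided sliding sampler.} In case (c), the drift at $w=0$ is an odd function of $u$. So $O(x)=\ip x{\mu_1}/N$ has mean zero under $Q_0$. By \eqref{eq:m}, Proposition~\ref{prop:local} applies with $A=1$, $A'=Cb$ and $R=\Theta(b)$. It gives
\[
\E_{Q_0}O^2\le C\bigl(b^{d+1}/N+4^{-b}\bigr).
\]
Since $\mu_1-\mu_2=2\mu_1$, every mixture of $p_1$ and $p_2$ has $\E O^2\ge(|\mu_1|^2/N)^2\ge(D_0/4)^2$. The function $O$ is $N^{-1/2}$-Lipschitz. Hence $\sqrt{\Err(Q_0)}\ge D_0/4-(\E_{Q_0}O^2)^{1/2}\ge D_0/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
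By \eqref{eq:sat}, the window of a good pixel shows $*$. Part (a) now follows from Theorem~\ref{thm:structure}.

For (b), choose $k$ pixels whose neighborhoods $\cN_{R+1}$ are disjoint, with $R$ as in Lemma~\ref{lem:plant}. For each $a\in\cC$, the events of that lemma at these pixels are independent. Let $r$ be the lower bound on their probabilities. For tilings we can take $k=n$ and $r=e^{-C(1+w)}$. For sliding windows, a maximal packing gives $k\ge n/((2R+2)^db)$, and $r\ge\exp(-C((1+w)\ln b)^{d+1})$. In both cases the hypothesis gives $kr\ge\sqrt n$. So the probability that no window shows $a$ is at most $e^{-\sqrt n}$. Take a union bound over $a$.
\end{proof}

\section{Impact of exact tilting}

Let the windows form a tiling. Write $p_B$ and $p_B^{\cC}$ for the marginals of the data and of the class on a tile $B$. At every noise level, the local scores are the exact scores of the two product distributions
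\[
\hat p=\bigotimes_Bp_B,\qquad\hat p^{\,\cC}=\bigotimes_Bp_B^{\cC}.
\]
The distribution that guidance is meant to produce from these scores is therefore
\[
\tilde Q_w\propto(\hat p^{\,\cC})^{1+w}\,\hat p^{\,-w}.
\]
An exact corrector would return a sample from it.

\begin{theorem}\label{thm:tilt}
For a tiling with $n\ge2$ and every $0\le w\le e^{cb}$, we have $\Err(\tilde Q_w)\ge c$.
\end{theorem}

\begin{proof}
Let $h_B=\PP(S\in\cC\mid X_B)$. Under $\tilde Q_w$ the tiles are independent, and by Bayes' rule tile $B$ has density proportional to $p_B^{\cC}h_B^w$.

By Lemma~\ref{lem:typical}, the tile $X_B$ shows $S$ except with probability $Ce^{-c'b}$. The Bayes error for deciding whether $S\in\cC$ is at most this number. Therefore
\[
\PP(S\in\cC)\,\E[1-h_B\mid S\in\cC]=\E[h_B(1-h_B)]\le\E\min\{h_B,1-h_B\}\le Ce^{-c'b}.
\]
We have $1-(1+w)(1-h_B)\le h_B^w\le1$, so the normalizing constant of $p_B^{\cC}h_B^w$ is at most one. Hence under $\tilde Q_w$ each tile shows each $a\in\cC$ with probability at least $\pi_a-C(1+w)e^{-c'b}$. For $w\le e^{c'b/2}$ this is at least $\pi_a/2$. Lemma~\ref{lem:test} finishes the proof.
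\end{proof}

\section{Conclusion}

We have shown that the drift towards archetypes found in~\cite{source} can be the reason that guidance works. A local model cannot make one random choice for a whole image. Guidance replaces that choice with one that every region computes for itself, and over a wide range of $w$ it leaves the rest of the distribution nearly unchanged. Tilting the same model has no such effect in that range.

The mechanism needs some form of homogeneity. If two tiles have different archetypes, then Theorem~\ref{thm:structure}, applied to each tile separately, shows that strong guidance makes them disagree with high probability.

Several questions remain. For sliding windows, our thresholds for coherence do not match, and we prove a constant unguided error only for a symmetric class. Our constants are not optimized and depend badly on $\eta$. We do not treat $w>cb$, the reverse SDE, discretization, or styles with dependent pixels. Finally, we have run no experiments, and it is open how much of the benefit of guidance in trained networks this mechanism explains.

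\appendix

\section{Ties are unstable}\label{app:ties}

\begin{proposition}
Assumption~\ref{as:tie} is preserved by small changes of $(\pi,\xi)$. If it fails, it can be restored by adding one style of arbitrarily small weight outside the class.
\end{proposition}

\begin{proof}
Let $M(\theta)=\sum_s\pi_se^{\ip\theta{\xi_s}}$, and let $M_{\cC}$ be the same sum over $\cC$. Equation~\eqref{eq:U} reads
\[
U'=(\nabla\ln M_{\cC}-\nabla\ln M)(tU).
\]
This equation makes sense without normalized weights or affine independence. By Lemma~\ref{lem:arch}, for $U$ near $v$ and for nearby parameters, the right side and its first two derivatives in $U$ and the parameters are $O(e^{-ct})$. So a trajectory that is close to $v$ at a large time stays close. By Gr\"onwall's inequality, smooth dependence on parameters extends from bounded intervals to $t=\infty$. Thus $v$ is continuously differentiable in the parameters, which proves the first claim. For the same reason, the derivative $J(t)$ of the flow from time $t$ to $\infty$ is bounded, continuous and invertible.

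The vectors $e$ with $\ip e{\xi_s-\xi_{s'}}>0$ for all $s\in\cC$ and $s'\notin\cC$ form a nonempty open set. Choose one for which $J(0)e$ is not orthogonal to any difference of two styles in $\cC$. By \eqref{eq:U}, $\ip{U(t)}e$ increases strictly from $0$.

Add a style outside the class at the point $-\lambda e$, with weight $\varepsilon$. For large $\lambda$, the inequality in Lemma~\ref{lem:arch} still holds at $v$ with this point included. So the argument above applies with $\varepsilon$ as a parameter, and variation of constants gives
\[
\frac{dv}{d\varepsilon}\Big|_{\varepsilon=0}=\int_0^\infty J(t)\bigl(\lambda e+\nabla\ln M(tU)\bigr)\,\frac{e^{-\lambda t\ip{U(t)}e}}{M(tU)}\,dt .
\]
The gradient $\nabla\ln M$ is bounded. As $\lambda\to\infty$, the scalar weight in the integrand has total mass at least $c/\lambda$, and exponentially small mass outside any neighborhood of $t=0$. Hence the direction of $dv/d\varepsilon$ tends to that of $J(0)e$. For large $\lambda$, this derivative separates all styles in $\cC$, so the maximizer is unique for every small $\varepsilon>0$.

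Finally, move the new point slightly off the affine hull of the others, adding a dimension if necessary. This restores affine independence, and by continuity the maximizer remains unique.
\end{proof}

\end{document}
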